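\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Polylogarithmic Variance of Inter-delivery Times for Well-Spread Periods on a Fully Loaded Reliable Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors that share an access point often need different throughputs, and each needs its packets at regular intervals. Unequal periods collide, so inter-delivery times fluctuate even when no transmission fails. We ask how much variance the means themselves force when they are typical rather than adversarial.

We consider $N$ clients on one fully loaded channel, with exactly prescribed mean inter-delivery times of order $N$. Suppose that the channel is reliable and that the means fill an interval of length of order $N$, with density bounded above and below at resolution $\log^3N$. We show that every client can then have variance $O(\log^6N)$, whereas interleaving independent periodic streams gives order $N$. The schedule lets two halves of the network cancel each other's timing noise.

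We then draw the means independently, up to normalization, from a density on a compact interval of positive numbers that behaves like the $\beta$-th power of the distance to the endpoints. With probability arbitrarily close to one, the optimal average variance on a reliable channel is $O(\log^6N)$ for $0\le\beta\le1$ and $\Theta(N^{(\beta-1)/(2\beta)})$ for $\beta>1$. The optimal largest variance is $\Theta(N^{2\beta/(3\beta+1)})$ for $\beta>0$. A common success probability $p\ge1/2$ adds a term of order $(1-p)N$.
\end{abstract}

\section{Introduction}
A sensor in a control loop is served well only if its packets arrive both often and regularly. Singh, Guo and Kumar~\cite{sgk} measure these two properties by the mean and the variance of the inter-delivery times, and propose to explore the resulting Pareto frontier. Their Index policy is derived for a surrogate reward, based on the time since the last delivery. It does not determine how small the variances can be at given means.

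The variance has two sources. One is the loss of packets. The other is arithmetic: when every slot is used, clients with different periods must keep making way for each other. We ask how large this second contribution is for a typical set of periods $m_1,\dots,m_N$, where $\sum_i1/m_i=1$. Its size tells us how far regularity can be improved by making the channel more reliable.

A natural guess is that it is of order $N$. If each client generates packets periodically with an independent phase, and packets are served in order of generation, then client $i$ has variance
\begin{align*}
\sum_{j\ne i}\{m_i/m_j\}\left(1-\{m_i/m_j\}\right),
\end{align*}
where $\{\cdot\}$ is the fractional part. Generic periods also have no common divisors that a scheduler could exploit.

We obtain two main results. First, almost all of this variance can be removed when the periods are of order $N$ and fill an interval evenly at a resolution $\Delta$, in the sense of Section~\ref{sec:model}. On a reliable channel, variance $O((\Delta+\log^3N)^2)$ is then achievable with exact means and no idle slots (Theorems~\ref{t1} and~\ref{t2}). Second, for independent random periods whose density vanishes like a power at the ends of its support, we determine the growth exponent of the optimal variance (Theorem~\ref{t3}). For the equally weighted average of the variances, the growth changes from at most polylogarithmic to polynomial exactly when the density vanishes faster than linearly.

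\section{Related Works}
Service regularity in wireless networks is studied in~\cite{lle,sgk,ss}. Reference~\cite{guo} describes the achievable means and long-run variances of the delivery counts, from which it approximates the second moments of the inter-delivery times.

On a reliable channel our objective is the response time variability of~\cite{rtv}. Herrmann~\cite{herr} reduces it in experiments by aggregating clients with equal rates, and we use aggregation in Section~\ref{sec:random}. Perfectly periodic schedules~\cite{bnp} have zero variance but only approximate the rates.

The closest guarantee is due to Kempe, Schulman and Tamuz~\cite{kst}, who use independent phases. For periods of order $N$ and rates with common denominator $T$, their schedule keeps every gap within $O(\sqrt{N\log T})$ of its period. It needs no assumption on the spread of the periods. Under our assumption, Theorem~\ref{t1} gives $O(\Delta+\log^2N\log T)$. Rounding the rates and then mixing the resulting schedules is an idea of~\cite{kst,fhv}.

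Pinwheel scheduling~\cite{kaw,pin} bounds the gaps from above only. This neither fixes the means nor controls the variance, since one very short gap in every $N$ already contributes order $N$.

Correcting a residual with a fresh batch of randomness at each step is borrowed from the golfing scheme of Gross~\cite{gross}. Our lower bound is a quantitative relative of the Mirsky--Newman argument that the largest modulus in an exact covering system must be repeated.

\section{System Model}\label{sec:model}
We use the model of~\cite{sgk} with one channel and a common success probability $p$. In each slot the access point serves one of $N\ge2$ clients, chosen on the basis of the past. The packet is delivered with probability $p$, independently of everything before.

We are given \emph{periods} $m_i$ whose \emph{rates} $\lambda_i=1/m_i$ sum to one. Let $D_i(1),D_i(2),\dots$ be the inter-delivery times of client $i$. A policy is \emph{admissible} if their empirical mean converges almost surely to $m_i/p$, for every $i$. The variance $v_i$ is the least almost sure upper bound on
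\begin{align*}
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\left(D_i(k)-m_i/p\right)^2.
\end{align*}
Let $V_{\rm avg}$ and $V_{\max}$ be the infima of $N^{-1}\sum_iv_i$ and $\max_iv_i$ over admissible policies.

For $\kappa,\Delta\ge1$, the periods are \emph{$(\kappa,\Delta)$-regular} if there is an interval $[a,b]\subseteq[N/\kappa,\kappa N]$ of length at least $N/\kappa$ such that:
\begin{itemize}
\item[(R1)] every period lies in $[a,b]\cup[N/\kappa,\,b-a]$;
\item[(R2)] every interval of length $\Delta$ contains at most $\kappa\Delta$ periods;
\item[(R3)] every interval of length $\Delta$ inside $[a,b]$ contains at least $\Delta/\kappa$ periods.
\end{itemize}
Periods are counted with multiplicity. The main case is that all of them lie in $[a,b]$. The shorter periods allowed by (R1) are needed in Section~\ref{sec:random}.

We write $e(x)=e^{2\pi\mathrm{i}x}$, and $\|x\|$ for the distance from $x$ to the nearest integer. Until Section~\ref{sec:random}, the letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

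\section{Clock Formulation}
Suppose that $T$ is a positive integer such that every $T\lambda_i$ is an integer. In particular $T\ge N$. Give client $i$ the \emph{clock}
\begin{align*}
\Theta_i(t)=\lambda_it+\phi_i+W_i(t),\qquad t\in\mathbb R,
\end{align*}
where $\phi_i\in[0,1)$ is a phase and $W_i$ is a smooth $T$-periodic \emph{correction}. The client \emph{ticks} when its clock is an integer. For a parameter $s>0$ we shall require, for all $t$,
\begin{align}\label{clock}
|W_i'(t)|\le\lambda_i/2,\qquad |W_i(t)-W_i(t-m_i)|\le s\lambda_i.
\end{align}
With $\psi(x)=\frac12-\{x\}$, define
\begin{align*}
X_i(t)=\psi(\lambda_it+\phi_i),\qquad Y_i(t)=\psi(\Theta_i(t)),\qquad Q=\sum_i(W_i+Y_i).
\end{align*}
The total tick count then satisfies
\begin{align}\label{count}
\sum_i\lfloor\Theta_i(t)\rfloor=t+Q(t)+\text{constant}.
\end{align}

A \emph{sequence} is an infinite list of clients in which, for some finite $G$, every client occurs among any $G$ consecutive terms. A \emph{gap} is the distance between successive occurrences of a client. Means and variances of gaps are defined as for inter-delivery times with $p=1$.

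\begin{lemma}\label{l1}
Suppose that \eqref{clock} holds for all $i$ and that $|Q|\le q$. List the ticks in order of time, breaking ties by client number. The resulting sequence has period $T$ and contains client $i$ exactly $T\lambda_i$ times per period. All gaps of client $i$ are within $2s+2q$ of $m_i$.
\end{lemma}
\begin{IEEEproof}
The clocks are increasing and $\Theta_i(t+T)=\Theta_i(t)+T\lambda_i$, which gives the period and the counts. By \eqref{clock}, $\Theta_i(t+m_i)-\Theta_i(t)$ is within $s\lambda_i$ of $1$, and $\Theta_i'\ge\lambda_i/2$. Hence the distance between successive ticks of client $i$ is within $2s$ of $m_i$. By \eqref{count}, the position of a tick at time $t$ is within $q$ of $t$ plus a fixed constant.
\end{IEEEproof}

We also need three elementary operations on sequences. They apply to arbitrary real periods.

\begin{lemma}\label{l2}
\begin{enumerate}
\item Consider a random sequence with a nonrandom $G$. Suppose that, among its first $n$ terms, the expected number of occurrences of each client $i$ is $n\lambda_i+o(n)$, and the expected sum of $(D-m_i)^2$ over its gaps $D$ is at most $n\lambda_iV_i+o(n)$. Then some deterministic sequence has means $m_i$ and variances at most $V_i$.
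\item Set $n$ clients aside, and let the others have total rate $R>0$. Suppose that a sequence of the others has means $Rm_i$ and variances at most $R^2V_i$. Put $V_i=0$ for the clients set aside. Then some sequence of all the clients has means $m_i$ and variances at most $V_i+n/4$.
\item A sequence with means $m_i$ and variances at most $V_i$ gives an admissible policy with $p^2v_i\le V_i+(1-p)m_i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For the first statement, concatenate prefixes of lengths $G,G+1,\dots$ of independent copies. The counts and the sums of squares in the $k$-th block are $O(k)$, and $k$ blocks have total length of order $k^2$. Kolmogorov's strong law therefore applies. Each junction contributes a bounded amount, and the last incomplete block is negligible. So almost every outcome has the required properties.

For the second, form $n+1$ streams. One is the given sequence, with rate $R$. Each client set aside forms another, with its own rate. Place the $k$-th term of a stream of rate $r$ at time $(k-\phi)/r$, using an independent uniform phase $\phi$ for each stream, and list all terms in order of time. Suppose that successive occurrences of a client are $\tau$ apart in time. Its own stream contributes exactly its rate times $\tau$ to the gap. Each other stream contributes an independent count that takes two adjacent values and has mean equal to its rate times $\tau$. The gap thus has mean $\tau$ and variance at most $n/4$. Now apply the first statement.

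For the third, follow the sequence and repeat each transmission until it succeeds. A gap $D$ becomes a sum of $D$ independent geometric variables, with mean $D/p$ and variance $D(1-p)/p^2$. The gaps are bounded, so the strong law gives the claim.
\end{IEEEproof}

\section{The Cancellation Scheme}\label{sec:scheme}
We must choose corrections that make $Q$ small. Condition \eqref{clock} allows $W_j$ to be large only near frequencies that are multiples of $\lambda_j$. For regular periods, these narrow bands together cover the spectrum of the noise $\sum_iX_i$. We therefore divide the noise among the clients by frequency, and let each subtract its share. Doing so creates new noise $Y_j-X_j$, but on a shorter time scale, and a fresh batch of clients removes it in turn. To preserve independence, each half of the network works only on the initial noise of the other half.

Assume that the periods are $(\kappa,\Delta)$-regular and that $T$ is as above. Put
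\begin{align*}
s=C_1(\Delta+\log^2N\log T),
\end{align*}
where $C_1$ is sufficiently large in terms of $\kappa$. Until the end of Lemma~\ref{l5} we assume $s\le N/\kappa$, and the constants $c,C$ do not depend on $C_1$. Let $B$ be the least integer with $2^Bs\ge4b$, so that $B\le C\log N$. Put $L_k=2^{B-k}$ for $0\le k\le B+1$.

\emph{Batches.} Sort the clients with periods in $[a,b]$ by period, and deal them cyclically into $2B$ batches. The first \emph{team} consists of $B$ batches $\B_1,\dots,\B_B$. The second team consists of all the other clients. Clients in no batch have $W_i=0$. All phases are independent and uniform.

\emph{Filters.} A filter is a smooth compactly supported function $h$ with $h(-\omega)=\overline{h(\omega)}$. Its kernel is $\check h(t)=\int h(\omega)e(\omega t)\,d\omega$, and we write $hU=\check h*U$. For a $T$-periodic $U$, this multiplies the Fourier coefficient at each $\omega\in T^{-1}\mathbb Z$ by $h(\omega)$. Define
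\begin{align*}
d(\omega)=\min_{x\in[a,b]}\|\omega x\|,\qquad \gamma(\omega)=\max\{d(\omega),s|\omega|\},\qquad E_k=\{\omega:\gamma(\omega)\le1/L_k\}.
\end{align*}
The function $\gamma$ is even and $b$-Lipschitz. For $0\le k\le B$, mollify the indicator of $\{\gamma\le3/(2L_k)\}$ at radius $1/(4bL_k)$. This gives an even filter $P_k$ that equals $1$ on $E_k$ and is supported in the interior of $E_{k+1}$. It satisfies $|P_k^{(r)}|\le C(L_kN)^r$ for $r=0,1,2$.

Fix a smooth even function $\eta$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For $j\in\B_k$ put
\begin{align*}
A_j(\omega)=\eta\left(\tfrac1{10}L_k\sin\pi\omega m_j\right),\qquad Z_k=\sum_{j\in\B_k}A_j,\qquad \chi_j=P_kA_j/Z_k,
\end{align*}
with $\chi_j=0$ outside $E_{k+1}$. Lemma~\ref{l3} shows that $Z_k>0$ on $E_{k+1}$. Hence $\sum_{j\in\B_k}\chi_j=P_k$.

\emph{Corrections.} Let $U_0$ be the sum of $X_i$ over the second team. For $k=1,\dots,B$ set
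\begin{align*}
W_j=-\chi_jU_{k-1}\quad(j\in\B_k),\qquad \xi_k=\sum_{j\in\B_k}(Y_j-X_j),\qquad U_k=U_{k-1}+\sum_{j\in\B_k}W_j+\xi_k.
\end{align*}
Define the corrections of the second team, and residuals $U_k'$, in the same way, starting from the sum $U_0'$ of $X_i$ over the first team. Adding the two recursions gives
\begin{align}\label{total}
Q=U_B+U_B'.
\end{align}

We have $U_k=(1-P_k)U_{k-1}+\xi_k$ and $(1-P_k)(1-P_{k-1})=1-P_k$. Also $P_0U_0=0$, because $P_0$ is supported in $|\omega|\le1/(2b)$ and all frequencies of $X_i$ have modulus at least $1/b$. Hence, with $\xi_0=0$,
\begin{align}\label{resid}
U_k=(1-P_k)\Big(U_0+\sum_{l<k}\xi_l\Big)+\xi_k,\qquad 0\le k\le B.
\end{align}

For the estimates, fix $k\in\{1,\dots,B\}$ and write $L=L_k\ge1$ and $\sigma=sL\le CN$. A function $h$ has \emph{envelope} $M$ if
\begin{align*}
|h^{(r)}(\omega)|\le C(LN)^rM(\omega),\qquad r=0,1,2.
\end{align*}
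By the product rule, envelopes multiply. Put
\begin{align*}
\rho_i(\omega)=\min\Big\{1,\frac1{L\|\omega m_i\|}\Big\},\qquad \mu(\omega)=\min\Big\{N,\frac{N+1/|\omega|}{L}\Big\}\ge\frac NL.
\end{align*}

\begin{lemma}\label{l3}
On $E_{k+1}$ we have $Z_k\ge c\mu/B$. For $j\in\B_k$, the filter $\chi_j$ has an envelope $M_j$ that vanishes outside $S_j=\{\omega\in E_{k+1}:\|\omega m_j\|\le10/L\}$ and satisfies
\begin{align}\label{env}
\int M_j\le\frac{CB}{N\sigma},\qquad \int M_j^2\sum_{i=1}^N\rho_i^2\le\frac{CB^2}{N\sigma}.
\end{align}
\end{lemma}
\begin{IEEEproof}
By (R2), an interval of length $u\ge s/2$ contains at most $Cu$ periods, of which at most $Cu/B$ belong to $\B_k$. If it lies in $[a,b]$, then by (R3) at least $cu/B$ belong to $\B_k$. Here we use that $s$ is at least a large multiple of $\Delta+B$.

Let $\omega\in E_{k+1}$. We claim that
\begin{align}\label{res}
\sum_i\rho_i^2\le C\mu,\qquad \sum_{i\in\B_k}\rho_i^2\le C\mu/B,\qquad Z_k\ge c\mu/B.
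\end{align}
This is clear for $\omega=0$. By symmetry let $\omega>0$, and put $\ell=1/(L\omega)\ge s/2$. If $x$ is the point of $\omega^{-1}\mathbb Z$ nearest to $m_i$, then $\rho_i=\min\{1,\ell/|m_i-x|\}$. Summing over intervals of length $\ell$, the periods with a given $x$ contribute at most $C\ell$ to the first sum and $C\ell/B$ to the second. At most $b\omega+2$ points $x$ occur. Together with the trivial bounds $N$ and $CN/B$, this proves the first two inequalities.

For the third, note that $A_j=1$ whenever $\|\omega m_j\|\le3/L$. There are two cases.
\begin{itemize}
\item[i)] If $\omega(b-a)\le4$, choose $x\in[a,b]$ with $\|\omega x\|\le2/L$. Then $A_j=1$ for all periods of $\B_k$ in $[x-\ell,x+\ell]\cap[a,b]$. This interval has length at least $\min\{\ell,b-a\}$, which is at least $s/2$ and at least $c\mu$.
\item[ii)] Otherwise $[a,b]$ contains at least $\omega(b-a)/2$ disjoint intervals $[x,x+\ell)$ with $x\in\omega^{-1}\mathbb Z$. Again $A_j=1$ for the periods of $\B_k$ in them. Their total length is at least $(b-a)/(2L)\ge c\mu$.
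\end{itemize}
This proves \eqref{res}.

The function $A_j$ has as envelope the indicator of $\{\|\omega m_j\|\le10/L\}$, which is at most $100\rho_j^2$. So on $E_{k+1}$ the function $Z_k$ has envelope $\mu/B$, and $1/Z_k$ has envelope $B/\mu$. We may therefore take $M_j=(B/\mu)\mathbf 1_{S_j}$. The set $S_j$ lies in $|\omega|\le2/\sigma$, so its measure is at most $C(1/\sigma+1/N)/L\le C/(\sigma L)$. Now \eqref{env} follows from \eqref{res} and $\mu\ge N/L$.
\end{IEEEproof}

\section{Regular Periods Admit Nearly Periodic Service}
We first bound the effect of a single client on a filtered residual. The level $k$ is still fixed.

\begin{lemma}\label{l4}
Let the filter $h$ have envelope $M$, and fix a time $t_0$. Let client $i$ have a uniform phase and a nonrandom correction satisfying \eqref{clock}. Suppose that either
\begin{itemize}
\item[i)] $\zeta=(hY_i)(t_0)$, and $h$ vanishes on $E_{k-1}$; or
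\item[ii)] $\zeta=(h(Y_i-X_i))(t_0)$, and $|W_i|\le2\sigma\lambda_i$.
\end{itemize}
Then
\begin{align*}
\E\zeta=0,\qquad |\zeta|\le C\sigma L\int M,\qquad \E\zeta^2\le\frac{C\sigma^2L}{N}\int M^2\rho_i^2.
\end{align*}
Case i) also covers $X_i$, by taking $W_i=0$.
\end{lemma}
\begin{IEEEproof}
The mean vanishes because $\E X_i(t)=\E Y_i(t)=0$ for every $t$.

Call a random signed measure $\nu$ \emph{light} if $|\nu|(I)\le C$ always holds for intervals $I$ of length $N$, and $\E|\nu|(dt)\le C\,dt/N$. Let $g$ be a filter with envelope $M'$, and put $w(t)=1+(t/(LN))^2$. Integration by parts and Plancherel's theorem give
\begin{align*}
\sup_t w|\check g|\le C\int M',\qquad \int w|\check g|^2\le C\int M'^2.
\end{align*}
A light measure satisfies $\int w(t_0-t)^{-1}|\nu|(dt)\le CL$. Using this directly, and then with the Cauchy--Schwarz inequality, we obtain
\begin{align}\label{light}
|(\check g*\nu)(t_0)|\le CL\int M',\qquad \E|(\check g*\nu)(t_0)|^2\le\frac{CL}N\int M'^2.
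\end{align}
It suffices to write $\zeta$ as a sum of at most three such terms, each with $M'=\sigma M\rho_i$.

Consider the measures
\begin{align*}
\nu_1=dY_i,\qquad \nu_2=s^{-1}\left(Y_i(t)-Y_i(t-m_i)\right)dt,\qquad \nu_3=\sigma^{-1}\left(Y_i(t)-X_i(t)\right)dt.
\end{align*}
The first is the counting measure of the ticks minus its mean $\Theta_i'(t)\,dt$. It is light because $\lambda_i/2\le\Theta_i'\le3\lambda_i/2$. For the other two, observe that $|u|\le\delta$ implies
\begin{align}\label{saw}
|\psi(\Theta_i(t))-\psi(\Theta_i(t)-u)|\le\delta+\mathbf 1\{\|\Theta_i(t)\|\le\delta\}.
\end{align}
The right side has expectation at most $3\delta$, and its integral over an interval of length $N$ is at most $CN\delta$. Taking $u=W_i(t)-W_i(t-m_i)$ and $\delta=s\lambda_i$ shows that $\nu_2$ is light. So is its analogue for $X_i$. In case ii), taking $u=W_i(t)$ and $\delta=2\sigma\lambda_i$ shows that $\nu_3$ is light.

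Put $\alpha(\omega)=\eta(2\kappa^2L\sin\pi\omega m_i)$, and split $h=h(1-\alpha)+h\alpha$. On the support of $1-\alpha$ we have $|1-e(-\omega m_i)|\ge c/(L\rho_i)\ge c/L$. Therefore
\begin{align*}
g_2=\frac{s\,h(1-\alpha)}{1-e(-\omega m_i)}
\end{align*}
has envelope $\sigma M\rho_i$, and $h(1-\alpha)Y_i=\check g_2*\nu_2$. The same applies to $X_i$. This handles $h(1-\alpha)$ in both cases.

On the support of $\alpha$ we have $\|\omega m_i\|\le1/(2\kappa^2L)$, so $\rho_i=1$. In case ii), the filter $g_3=\sigma h\alpha$ has envelope $\sigma M\rho_i$, and $h\alpha(Y_i-X_i)=\check g_3*\nu_3$.

For case i) we use the inequality
\begin{align*}
d(\omega)\le\kappa^2\|\omega m_i\|.
\end{align*}
It is immediate if $m_i\in[a,b]$. Otherwise $m_i\le b-a$ by (R1). If the integer nearest to $\omega m_i$ is zero, then $d(\omega)\le|\omega|a\le\kappa^2\|\omega m_i\|$. If it is not zero, the interval $\omega[a,b]$ has length at least $1-\|\omega m_i\|$, and so comes within $\|\omega m_i\|$ of an integer.

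Thus $d\le1/(2L)$ on the support of $\alpha$. Since $h$ vanishes on $E_{k-1}$, the product $h\alpha$ vanishes for $|\omega|\le1/(2\sigma)$. As $\sigma\le LN$, the filter $g_1=h\alpha/(2\pi\mathrm i\omega)$ has envelope $\sigma M\rho_i$. Finally $h\alpha Y_i=\check g_1*\nu_1$.
\end{IEEEproof}

We use Freedman's inequality~\cite{freed} in the following form. If $S$ is a sum of martingale differences bounded in modulus by $R$, whose conditional variances sum to at most $V$, then
\begin{align}\label{fr}
\mathbb P(|S|\ge x)\le2\exp\Big(-\frac{x^2}{2(V+Rx)}\Big).
\end{align}

\begin{lemma}\label{l5}
With positive probability, all corrections satisfy \eqref{clock} and $|Q|\le Cs$.
\end{lemma}
\begin{IEEEproof}
We treat the first team. The second is treated identically, and the failure probabilities are added. Call $j\in\B_k$ \emph{good} if \eqref{clock} holds for $W_j$ and $|W_j|\le sL_k\lambda_j$.

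Fix $k$ and $j\in\B_k$, and let $h$ be one of
\begin{align*}
\chi_j,\qquad 2\pi\mathrm i\sigma\omega\,\chi_j,\qquad L\left(1-e(-\omega m_j)\right)\chi_j.
\end{align*}
The extra factors have envelope $1$ on $S_j$, so each $h$ has envelope $M_j$. The corresponding functions $-hU_{k-1}$ are $W_j$, $\sigma W_j'$ and $L(W_j(t)-W_j(t-m_j))$. Hence $j$ is good if all three are bounded in modulus by $\sigma/(2b)$.

Each of them is a trigonometric polynomial with frequencies of modulus at most $2/s$. By Bernstein's inequality, its derivative is bounded by $4\pi/s\le1$ times its maximum modulus. That maximum is therefore at most twice the maximum over the integers. So it suffices to bound the values at $t_0=1,\dots,T$ by $\sigma/(4b)$.

Put $\tilde h=h(1-P_{k-1})$. This filter has envelope $M_j$ and vanishes on $E_{k-1}$. By \eqref{resid}, with $\B_0=\emptyset$,
\begin{align*}
hU_{k-1}=\sum_{i\in\text{second team}}\tilde hX_i+\sum_{l<k-1}\sum_{i\in\B_l}\tilde h(Y_i-X_i)+\sum_{i\in\B_{k-1}}h(Y_i-X_i).
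\end{align*}
Reveal the phases one at a time, first those of the second team and then those of $\B_1,\B_2,\dots$. For $i$ in the first team, $W_i$ is determined before $\phi_i$ is revealed. Multiply the term of each such $i$ by the indicator that $i$ is good. This changes nothing if all clients in $\B_1,\dots,\B_{k-1}$ are good.

By Lemma~\ref{l4}, the terms evaluated at $t_0$ are now martingale differences. By \eqref{env} and $\sigma=sL$, we may apply \eqref{fr} with
\begin{align*}
R=C\sigma L\cdot\frac{B}{N\sigma}=C\,\frac\sigma N\cdot\frac Bs,\qquad
V=\frac{C\sigma^2L}N\cdot\frac{B^2}{N\sigma}=C\,\frac{\sigma^2}{N^2}\cdot\frac{B^2}s.
\end{align*}
Their sum exceeds $\sigma/(4b)$ in modulus with probability at most $2e^{-cs/B^2}$. By considering the first batch that contains a client who is not good, we see that such a client exists with probability at most $6NTe^{-cs/B^2}$.

It remains to bound $Q$. Let $\Phi$ be the probability density proportional to $(\sin(\pi t/(2s))/t)^4$. It satisfies $\int|t|\Phi(t)\,dt\le Cs$, and its Fourier transform is supported in $[-1/s,1/s]=E_B$. By \eqref{resid}, $\Phi*U_B=\Phi*\xi_B$.

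Condition on the phases revealed before $\B_B$, and suppose that the clients of $\B_B$ are good. The terms $(\Phi*(Y_j-X_j))(t_0)$, $j\in\B_B$, are then independent, centered and bounded by $1$. By \eqref{saw}, their variances are at most $3s\lambda_j$, which sum to at most $3s$. Applying \eqref{fr} at the integers, we get $|\Phi*U_B|\le2s$ everywhere, except with probability $2Te^{-s/8}$.

Since $T\ge N$ and $s/B^2\ge cC_1\log T$, the failure probabilities of both teams sum to less than one when $C_1$ is large. On the remaining event, \eqref{total} gives $|\Phi*Q|\le4s$.

Let $q=\sup|Q|$. By \eqref{count}, $t+Q(t)$ is nondecreasing. If $Q(t_1)\ge0.9q$ for some $t_1$, then $Q\ge0.4q$ on $[t_1,t_1+q/2]$. Hence
\begin{align*}
4s\ge(\Phi*Q)(t_1+q/4)\ge0.4q-1.4q\int_{|t|>q/4}\Phi(t)\,dt\ge0.4q-Cs.
\end{align*}
If instead $Q(t_1)\le-0.9q$, use the interval $[t_1-q/2,t_1]$. In both cases $q\le Cs$.
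\end{IEEEproof}

\begin{theorem}\label{t1}
Let the periods be $(\kappa,\Delta)$-regular, and let $T$ be a positive integer such that every $T/m_i$ is an integer. There is a sequence of period $T$ that contains client $i$ exactly $T/m_i$ times per period, and in which every gap $D$ of client $i$ satisfies
\begin{align*}
|D-m_i|\le C(\Delta+\log^2N\log T).
\end{align*}
\end{theorem}
\begin{IEEEproof}
If $s\le N/\kappa$, combine Lemmas~\ref{l1} and~\ref{l5}. Otherwise take all $W_i=0$. Then $|Q|\le N/2\le\kappa s$, and Lemma~\ref{l1} applies again.
\end{IEEEproof}

Theorem~\ref{t1} also applies to $K$ reliable channels with $\sum_i1/m_i=K$, provided the periods $Km_i$ meet its hypotheses. Let $J$ be the resulting bound, and cut the sequence into blocks of $K$ terms, one block per slot. If $Km_i-J\ge K$ for all $i$, no client occurs twice in a slot, and every inter-delivery time is within $1+J/K$ of $m_i$.

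\begin{theorem}\label{t2}
Let the periods be $(\kappa,\Delta)$-regular real numbers, and let $0<p\le1$. There is an admissible policy, which follows a fixed sequence and retransmits until success, such that
\begin{align*}
p^2v_i\le(1-p)m_i+C(\Delta+\log^3N)^2\qquad\text{for every }i.
\end{align*}
\end{theorem}
\begin{IEEEproof}
For bounded $N$, use Lemma~\ref{l2} with all clients but one set aside. Otherwise take $T=N^4$. The vector $(T\lambda_i)$ has sum $T$. It is therefore a convex combination of integer vectors with sum $T$, each obtained by rounding every coordinate up or down.

For large $N$, such a rounding moves each period by at most $1$. The rounded periods are $(C,5\Delta)$-regular with respect to $[a-1,b+1]$. Apply Theorem~\ref{t1} to each of them, and choose among the resulting sequences at random with the weights of the convex combination. Statements 1 and 3 of Lemma~\ref{l2} finish the proof.
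\end{IEEEproof}

\section{Bounds on Optimal Variance}
We now show that slow clients with isolated periods force variance under every policy. In this section $p\ge1/2$, all periods lie in $[N/\kappa,\kappa N]$, and $N$ is large in terms of $\kappa$. Regularity is not assumed.

We use the mean value theorem of Montgomery and Vaughan~\cite{mv}. If the real numbers $t_k$ are at mutual distance at least $u$, then for every interval $I$ and all complex $a_k$,
\begin{align}\label{MV}
\Big|\int_I\Big|\sum_ka_ke(\omega t_k)\Big|^2d\omega-|I|\sum_k|a_k|^2\Big|\le\frac1u\sum_k|a_k|^2.
\end{align}

Fix an admissible policy with finite variances, and put $\tau_i=m_i/p$. A delivery to client $i$ is \emph{timely} if it ends an inter-delivery time within $\tau_i/4$ of $\tau_i$. For a horizon $n$, let $F_i(\omega)$ be the sum of $e(\omega t)$ over the timely deliveries $t\le n$ of client $i$. Put
\begin{align*}
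G_i(\omega)=(1-e(\omega\tau_i))F_i(\omega),\qquad [F]_I=\frac1n\int_I|F|^2,\qquad \Omega=\Big[\frac1{4\max_i\tau_i},\frac2{\min_i\tau_i}\Big]\subset(0,1).
\end{align*}

\begin{lemma}\label{l6}
Almost surely, up to additive terms that vanish as $n\to\infty$:
\begin{enumerate}
\item $[G_i]_\Omega\le Cv_i/N^4$.
\item If $0<\delta\le1/4$ and $I=\{\omega:|\omega\tau_i-1|\le\delta\}$, then $[F_i]_I\ge c/N^2-Cv_i/(\delta^2N^4)$.
\item $\sum_iF_i=F-F_*$, where $[F_*]_\Omega\le C\sum_iv_i/N^3$, and $[F]_I=p(1-p)|I|$ for every interval $I\subseteq\Omega$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $t_1<t_2<\cdots$ be the delivery times of client $i$, and put $r_k=t_k-t_{k-1}-\tau_i$. Up to time $n$ there are $n/\tau_i+o(n)$ deliveries, and $\sum_kr_k^2\le nv_i/\tau_i+o(n)$. So at most $16nv_i/\tau_i^3+o(n)$ of them are not timely. The timely ones are at mutual distance at least $3\tau_i/4$.

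In $G_i$, pair $e(\omega t_k)$ with $-e(\omega(t_{k-1}+\tau_i))$ whenever both terms are present. The pair equals
\begin{align*}
2\pi\mathrm i\,\omega r_k\int_0^1e\left(\omega(t_k-ur_k)\right)du.
\end{align*}
For each $u$, the points $t_k-ur_k$ are at mutual distance at least $\tau_i/4$. Since $\omega\le C/N$ on $\Omega$, Jensen's inequality and \eqref{MV} bound the contribution of the pairs by $Cv_i/N^4$. The unpaired terms form two separated families, each with at most $Cnv_i/N^3+o(n)$ members. By \eqref{MV} they obey the same bound. This proves the first statement.

On $I'=[1/(4\tau_i),7/(4\tau_i)]$, inequality \eqref{MV} gives
\begin{align*}
[F_i]_{I'}\ge\Big(\frac3{2\tau_i}-\frac4{3\tau_i}\Big)\Big(\frac1{\tau_i}-\frac{16v_i}{\tau_i^3}\Big)-o(1).
\end{align*}
On $I'\setminus I$ we have $\|\omega\tau_i\|\ge\delta$, and so $|F_i|\le|G_i|/\delta$. The second statement now follows from the first.

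Let $F$ and $F_*$ be the sums of $e(\omega t)$ over all deliveries and over the untimely deliveries up to time $n$. Delivery times are distinct integers, so Parseval's identity bounds $[F_*]_\Omega$ as claimed. Under any policy the success indicators of the slots are independent Bernoulli variables. Their empirical correlations converge to $p$ at lag zero and to $p^2$ at other lags. These correlations are the Fourier coefficients of the measure $n^{-1}|F|^2d\omega$ on $\mathbb R/\mathbb Z$. It therefore converges weakly to $p(1-p)\,d\omega$ plus an atom at zero.
\end{IEEEproof}

\begin{lemma}\label{l7}
Every admissible policy satisfies
\begin{align}\label{noise}
\frac1N\sum_iv_i\ge c(1-p)N.
\end{align}
Moreover, let $\ell>0$ and $u_1,\dots,u_N>0$. Let $\mathcal I$ be a set of clients such that every $j\in\mathcal I$ satisfies
\begin{align*}
m_j\ge\tfrac45\max_im_i,\qquad \min_{i\ne j}|m_i-m_j|\ge\ell,\qquad u_j\ge\ell^{-2},\qquad \sum_{i\ne j}\frac1{u_i(m_i-m_j)^2}\le1.
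\end{align*}
Then every admissible policy satisfies
\begin{align}\label{iso}
|\mathcal I|\le C\sum_i\Big(u_i+\frac1N\Big)v_i.
\end{align}
\end{lemma}
\begin{IEEEproof}
On $I=[1/(4\max_i\tau_i),1/(2\max_i\tau_i)]$ we have $\|\omega\tau_i\|\ge c$ for all $i$. Hence $|\sum_iF_i|^2\le CN\sum_i|G_i|^2$ there. Lemma~\ref{l6} gives $p(1-p)|I|\le C\sum_iv_i/N^3$, which is \eqref{noise}.

For \eqref{iso} we may assume $\mathcal I\ne\emptyset$. Put $\delta=\ell/(4\max_im_i)\le1/4$, and $I_j=\{\omega:|\omega\tau_j-1|\le\delta\}$ for $j\in\mathcal I$. For $\omega\in I_j$ and $i\ne j$ we have $c\le\omega\tau_i\le25/16$ and
\begin{align*}
|\omega\tau_i-1|\ge\frac{|m_i-m_j|}{m_j}-\frac54\delta\ge\frac{|m_i-m_j|}{2m_j}>\delta.
\end{align*}
So the intervals $I_j$ are disjoint, and $\|\omega\tau_i\|\ge c|m_i-m_j|/N$ on $I_j$. Write $F_j=F-F_*-\sum_{i\ne j}F_i$. The Cauchy--Schwarz inequality with weights $u_i$ gives
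\begin{align*}
|F_j|^2\le3|F|^2+3|F_*|^2+CN^2\sum_iu_i|G_i|^2\qquad\text{on }I_j.
\end{align*}
Integrate over $I_j$, sum over $j\in\mathcal I$, and apply Lemma~\ref{l6}. After multiplying by $N^2$ we obtain
\begin{align*}
c|\mathcal I|-\frac C{\ell^2}\sum_{j\in\mathcal I}v_j\le C(1-p)N+\frac CN\sum_iv_i+C\sum_iu_iv_i.
\end{align*}
Now use \eqref{noise} and $u_j\ge\ell^{-2}$.
\end{IEEEproof}

\section{Optimal Variance for Random Periods}\label{sec:random}
Fix $0<a_0<a_1$ and $\beta\ge0$. Let $f$ be a probability density on $[a_0,a_1]$ that lies between two positive constant multiples of $\min\{x-a_0,a_1-x\}^\beta$. Draw $x_1,\dots,x_N$ independently from $f$, and normalize to full load:
\begin{align*}
m_i=Hx_i,\qquad H=\sum_j1/x_j\in[N/a_1,N/a_0].
\end{align*}
Fix $\varepsilon>0$. Constants now depend only on $f$ and $\varepsilon$, and $A\asymp A'$ means $cA'\le A\le CA'$.

\begin{theorem}\label{t3}
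For all sufficiently large $N$, with probability at least $1-\varepsilon$ over the periods, the following hold for every $p\in[1/2,1]$:
\begin{align*}
V_{\rm avg}&\asymp(1-p)N+N^{(\beta-1)/(2\beta)}&&\text{if }\beta>1,\\
V_{\max}&\asymp(1-p)N+N^{2\beta/(3\beta+1)}&&\text{if }\beta>0.
\end{align*}
In the remaining cases, namely $V_{\rm avg}$ for $\beta\le1$ and $V_{\max}$ for $\beta=0$, the optimum lies between $c(1-p)N$ and $C((1-p)N+\log^6N)$.
\end{theorem}
\begin{IEEEproof}
We use a bounded number of events, each of which has probability as close to one as we wish after adjusting the constants. By statement 3 of Lemma~\ref{l2}, the upper bounds need only be proved for sequences. The term $(1-p)N$ in the lower bounds is \eqref{noise}.

\emph{Upper bounds.} By the Chernoff bound, with probability tending to one, every interval of length $u\ge C\log N/N$ contains at most $CNu$ of the $x_i$. It contains at least $cNu$ of them if it lies in the middle third of $[a_0,a_1]$, or anywhere in $[a_0,a_1]$ when $\beta=0$. For $\beta=0$ the periods are therefore $(C,C\log N)$-regular, and Theorem~\ref{t2} applies.

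Let $\beta>0$, and fix an integer $g\ge6a_1/(a_1-a_0)$. On each side of the middle third, sort the clients by period and divide them into consecutive \emph{runs} of $2g$. Fewer than $4g$ clients are left over. Let $z_i$ be the \emph{spread} of the run containing $i$, that is, its largest period minus its smallest. Put $z_i=0$ if $i$ is in no run. Given a threshold $1\le S\le\sqrt N$, set aside the leftover clients and those with $z_i>S$. Let $n_S$ be their number.

Consider a remaining run with spread $z$. Let $\bar\lambda$ be its average rate, and let $\delta\le Cz/N^2$ be its largest rate minus its smallest. For large $N$ we have $\delta\le\bar\lambda/2$. The vertices of the polytope $\{y\in[-\delta,\delta]^{2g}:\sum_iy_i=0\}$ have $g$ coordinates equal to $\delta$ and $g$ equal to $-\delta$. The run can therefore be split at random into two halves, with individual rates $\bar\lambda+\delta$ and $\bar\lambda-\delta$, so that each client keeps its expected rate. Replace the run by two \emph{aggregate} clients with rates $g(\bar\lambda\pm\delta)$. These two rates do not depend on the split.

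The aggregates and the clients in the middle third have total rate $R\ge c$, and their number is of order $N$. We claim that their periods, multiplied by $R$, are $(C,C\log N)$-regular with respect to $RH$ times the middle third. Condition (R3) was noted above. Condition (R1) holds because an aggregate has period between $cN$ and $2Ha_1/g\le H(a_1-a_0)/3$.

For (R2), observe that $1/(\bar\lambda\pm\delta)$ is within $Cz$ of the periods in its run. Consider the runs with an aggregate period in a given interval of length $\Delta=C\log N$. Those with $z\le\Delta$ have all their members in one interval of length $C\Delta$, so there are $O(\Delta)$ of them. Those with $2^r\Delta<z\le2^{r+1}\Delta$ occupy disjoint ranges inside one interval of length $C2^r\Delta$, so there are $O(1)$ for each $r$. Only $O(\log N)$ values of $r$ occur. This proves the claim.

Apply Theorem~\ref{t2} with $p=1$ to this instance. Let the $g$ members of each aggregate take its turns cyclically. A gap of a member is a sum of $g$ consecutive gaps of its aggregate. Statement 1 of Lemma~\ref{l2} removes the randomness of the splits, and statement 2 inserts the clients set aside. We obtain a sequence with means $m_i$ and variances at most
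\begin{align}\label{up}
C\left(\log^6N+n_S+z_i^2\,\mathbf 1\{z_i\le S\}\right).
\end{align}

It remains to estimate $z_i$. Condition on $x_i$, and let $y$ be its distance from $\{a_0,a_1\}$. If $z_i>z$, then one of the two intervals of length $a_0z/(2N)$ with endpoint $x_i$ lies in $[a_0,a_1]$ and contains fewer than $2g$ other points. The half of such an interval next to $x_i$ is at distance at least $y/2$ from $\{a_0,a_1\}$, so the interval has probability at least $czy^\beta/N$. The binomial lower tail gives
\begin{align*}
\mathbb P(z_i>z)\le C\int_0^\infty y^\beta e^{-czy^\beta}dy\le Cz^{-1-1/\beta}.
\end{align*}
By Markov's inequality we may therefore assume that
\begin{align*}
n_S\le C\left(1+NS^{-1-1/\beta}\right),\qquad \frac1N\sum_iz_i^2\,\mathbf 1\{z_i\le S\}\le C\Big(1+\int_1^Sz^{-1/\beta}dz\Big).
\end{align*}
Taking $S=N^{\beta/(3\beta+1)}$ in \eqref{up} gives the bound on $V_{\max}$. Taking $S=\sqrt N$ gives both bounds on $V_{\rm avg}$.

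\emph{Lower bounds.} Let $\beta>0$ and $y_i=a_1-x_i$. We shall choose $y_0\to0$ so that $n_0=Ny_0^{\beta+1}\to\infty$. Call $i$ \emph{near} if $y_i\le2y_0$, and \emph{far} otherwise. With probability tending to one, at least $cn_0$ clients have $y_i\le y_0$, and at most $Cn_0$ are near.

Put $\Lambda=Ny_0^\beta$, and let $\vartheta\in(0,1)$ be a small constant. Let $\mathcal I$ consist of the clients $j$ with $y_j\le y_0$ and
\begin{align*}
\sum_{i\ne j,\ i\text{ near}}(x_i-x_j)^{-2}\le(\Lambda/\vartheta)^2.
\end{align*}
Given $x_j$, the other near points have intensity at most $C\Lambda$. One of them lies within $\vartheta/\Lambda$ of $x_j$ with probability at most $C\vartheta$. The terms from the remaining near points have expected sum at most $C\Lambda^2/\vartheta$. So the displayed condition fails with conditional probability at most $C\vartheta$. For small $\vartheta$, Markov's inequality lets us assume that $|\mathcal I|\ge cn_0$.

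For $j\in\mathcal I$ and far $i$, we have $|x_i-x_j|\ge y_i/2\ge y_0\ge1/\Lambda$. Hence the first two hypotheses on $\mathcal I$ in Lemma~\ref{l7} hold with $\ell=cy_0^{-\beta}$. Let $r\in\{0,1\}$ satisfy $\beta+r>1$. Then $\E y_i^{r-2}<\infty$, so we may assume that $\sum_iy_i^{r-2}\le CN$. The other two hypotheses then hold with
\begin{align*}
u_i=Cy_0^{2\beta}\quad(i\text{ near}),\qquad u_i=Cy_i^{-r}/N\quad(i\text{ far}),
\end{align*}
when $C$ is large enough. We make two choices.
\begin{itemize}
\item[i)] For $\beta>1$, take $r=0$ and $y_0=N^{-1/(2\beta)}$. Then $u_i=C/N$ for all $i$, and \eqref{iso} gives $V_{\rm avg}\ge cn_0=cN^{(\beta-1)/(2\beta)}$.
\item[ii)] For $\beta>0$, take $r=1$ and $y_0=N^{-1/(3\beta+1)}$. Then $\sum_iu_i\le Cn_0y_0^{2\beta}+C\le C$, and \eqref{iso} gives $V_{\max}\ge cn_0=cN^{2\beta/(3\beta+1)}$.
\end{itemize}
\end{IEEEproof}

\section{Concluding Remarks}
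On a reliable channel, periods of order $N$ that fill an interval evenly at polylogarithmic resolution can be served at full load with polylogarithmic variance. For the random periods of Section~\ref{sec:random}, any polynomial variance that is not due to packet loss is accounted for by the sparse clients at the edge of the distribution. With uniformly distributed periods, the optimal variance remains of order $(1-p)N$ as the loss probability falls from $1/2$ to $\log^6N/N$.

The results are asymptotic, and the constants have not been optimized. We do not claim that the power of the logarithm is sharp, and we have not determined whether bounded variance is possible for uniformly distributed periods. Unequal success probabilities are not covered.

\end{document}
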